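# The limiting value of doubly nonnegative relaxations with independent random data: explicit constants for quadratic assignment and stable set problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the limiting value of a doubly nonnegative (DNN) relaxation with random data, at the scale where both the semidefinite and the nonnegativity constraints affect the leading term. The costs are independent and identically distributed with finite fourth moment. Complementarity constraints occur independently with a fixed probability less than one. The limit is the value of a scalar problem in which a semicircular variable represents one cone and a Gaussian variable represents the other. For the quadratic assignment problem of order $n$ with independent $N(\mu,\sigma^2)$ four-index costs, the optimal value is $(\mu+o(1))n^2$ and the DNN bound is $(\mu-\kappa\sigma+o(1))n^2$, for an explicit $\kappa\approx0.997$. The Lagrangian–DNN bound has the same limit if its parameter grows faster than $n$. For the stable set problem on $G(N,p)$ with fixed $0<p<1$, the DNN bound is asymptotic to an explicit multiple of $\sqrt N$, about $0.993\sqrt N$ when $p=1/2$. All limits hold in probability.

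**Keywords** Doubly nonnegative relaxation · Lagrangian relaxation · Quadratic assignment · Stable sets · Random matrices

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27 · 60B20

## 1 Introduction

Suppose that at most $k=\beta\sqrt N$ of $N$ items are to be chosen so as to maximize a quadratic form $x^TCx$, and that the pairs in a set $\mathcal E$ may not be chosen together. Replacing $xx^T/k$ by a doubly nonnegative (DNN) matrix and rescaling gives

$$
\omega_N:=\frac1{\sqrt N}\max\left\{C\bullet X\ \middle|\ \begin{array}{l}X\in\mathbb S^N_+\cap\mathbb N,\ \ I\bullet X\le1,\ \ J\bullet X\le\beta\sqrt N,\\ X_{ij}=0\ \ (\{i,j\}\in\mathcal E)\end{array}\right\}.\tag{1}
$$

Here $\mathbb S_+^N$ is the positive semidefinite cone, $\mathbb N$ is the cone of entrywise nonnegative symmetric matrices, and $J$ is the matrix of ones. The scale $\sqrt N$ arises in two standard applications. A quadratic assignment problem (QAP) chooses $n$ of $N=n^2$ items, and semidefinite bounds on the stability number of a dense random graph have order $\sqrt N$.

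Kim, Kojima and Toh [17] showed that large DNN relaxations can be solved with one Lagrangian parameter and separate projections onto $\mathbb S_+^N$ and $\mathbb N$. Their experiments gave strong bounds for QAPs and stable set problems, and DNN bounds are now used in exact QAP solvers [13]. Their theory compares the Lagrangian bound with the DNN bound. It leaves open how much is gained by intersecting the two cones.

For random QAPs, Burkard and Fincke [5] showed that all assignments have asymptotically the same cost. Dyer, Frieze and McDiarmid [9] showed that linear programming bounds are weak on such instances. For random graphs, Juhász [16] and Coja-Oghlan [8] determined the Lovász number and its variants up to constant factors. These variants include Schrijver's DNN bound $\vartheta'$ [21]. Feige and Grinberg [10] gave heuristic arguments for the upper bound $1.55\sqrt N$ on the Lovász number of $G(N,1/2)$.

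Sharp results are known at other scales. For Gaussian $C$ and only a trace constraint, nonnegativity does not improve the eigenvalue bound asymptotically [4]. For certain random standard quadratic programs, the DNN relaxation is exact [6]. To our knowledge, the limit of (1), which lies between these cases, has not been determined.

Theorem 1 determines it for independent, identically distributed (i.i.d.) costs with finite fourth moment and an independent random graph $\mathcal E$ of fixed density less than one. Three consequences follow.

- For QAPs with independent Gaussian four-index costs, the DNN gap is asymptotic to $\kappa\sigma n^2$, with $\kappa\approx0.997$. The eigenvalue bound for the centered costs has the constant $2$.
- For fixed $0<p<1$, the ratio $\vartheta'(G(N,p))/\sqrt N$ converges to an explicit constant, about $0.993$ for $p=1/2$. The expected Lovász number of $G(N,1/2)$ is at least $\sqrt N$ by the product inequality in [19], so nonnegativity improves the leading term.
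- In this random model, any prescribed asymptotic accuracy in (1) is reached with a Lagrangian parameter that does not depend on $N$.

The proof has two parts. First, a covering estimate shows that residuals which are small in Frobenius norm and Lipschitz in the data do not affect the limit. It combines column sampling [11] with the observation, used in [12] for exact rank, that sparse matrices of low rank have short descriptions. Second, we show that the nonlinear parts of spectral and entrywise functions lie in orthogonal subspaces. This part uses graph matrices [1] and diagram expansions of the kind found in [14,15]. A related splitting of kernel matrices appears in [7]. Our primal construction removes linear terms as in orthogonal approximate message passing [20]. The resulting formula resembles the kinematic formula for randomly rotated cones [2], although our two cones are fixed.

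Section 2 describes the model and its scalar counterpart. Section 3 proves the limit theorem, and Sect. 4 evaluates the limit. Section 5 treats stable sets and QAPs, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation and symbols

We write $X\bullet Y=\sum_{i,j}X_{ij}Y_{ij}$. The Frobenius, operator, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_1$. We also use the normalized quantities

$$
\langle X,Y\rangle=N^{-2}X\bullet Y,\qquad \|X\|=N^{-1}\|X\|_F,\qquad \hat I=\sqrt N\,I .
$$

Thus $\|\hat I\|=\|J\|=1$ and $\langle\hat I,J\rangle=N^{-1/2}$. For a scalar random variable, $\|\cdot\|_2$ is the $L^2$ norm. We put $x_\pm=\max\{\pm x,0\}$. The metric projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$. The least number of Frobenius balls of radius $r$ that cover $T$ is $\mathcal N(T,r)$. The letter $K$ denotes absolute constants.

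Throughout, $W$ is a symmetric $N\times N$ matrix with zero diagonal and independent standard Gaussian entries above it. Lipschitz constants of matrix maps refer to the Frobenius norm. We use the following standard facts; see [18,22] for (T1)–(T3).

- **(T1)** A centered $L$-Lipschitz real function of $W$ is subgaussian with parameter $KL$. By a net argument, a centered $L$-Lipschitz $d\times d$ matrix function of $W$ has operator norm at most $KL(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$.
- **(T2)** If $T$ has Gaussian width $w(T)$, then $\log\mathcal N(T,r)\le Kw(T)^2/r^2$ (Sudakov). If $0\in T$ and a process $Z$ with $Z_0=0$ has subgaussian increments with parameter $L\|X-X'\|_F$, then $\|\sup_T|Z_X|\|_2\le KL\int_0^\infty\sqrt{\log\mathcal N(T,r)}\,dr$ (Dudley).
- **(T3)** For independent centered $b_e\in[-1,1]$, independent uniform signs $\varepsilon_e$ and $q\ge1$, symmetrization and contraction give
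$$\mathbb E\sup_{x\in T}\Big|\sum_eb_e|x_e|\Big|^q\le4^q\,\mathbb E\sup_{x\in T}\Big|\sum_e\varepsilon_ex_e\Big|^q.$$
- **(T4)** A symmetric matrix with zero diagonal and i.i.d. centered entries above it, of variance $\sigma^2$ and finite fourth moment, has operator norm $(2\sigma+o_P(1))\sqrt N$ [3].
- **(T5)** If $f$ is $L$-Lipschitz and is applied to the eigenvalues of symmetric matrices, then $\|f(X)-f(Y)\|_F\le L\|X-Y\|_F$.

### 2.2 A random DNN model and its scalar counterpart

We study (1) under three conditions.

**Condition (a)** $C$ is symmetric with zero diagonal. Its entries above the diagonal are independent copies of a variable $\xi$ with $\mathbb E\xi^4<\infty$.

**Condition (b)** $\mathcal E$ is the edge set of $G(N,p)$, independent of $C$, where $0\le p<1$.

**Condition (c)** The law of $\xi$ and the numbers $p$ and $\beta>0$ do not depend on $N$.

Let $A$ be the adjacency matrix of $\mathcal E$. Following [17], define $\omega_N(\lambda)$ by deleting the constraints $X_{ij}=0$ from (1) and replacing $C$ by $C-\lambda A$.

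Let $s,g,\xi,\iota$ be independent. The variable $s$ has the semicircle density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$, $g$ is standard Gaussian, and $\iota$ is Bernoulli with mean $p$. A pair of square integrable variables $y_1=y_1(s)$ and $y_2=y_2(\xi,\iota,g)$ is *admissible* if

$$
\begin{gathered}
y_1\ge0,\quad y_2\ge0,\quad \mathbb Ey_1\le1,\quad\mathbb Ey_2\le\beta,\\
\max\{\operatorname{Var}y_1,\operatorname{Var}y_2\}\le a^2+b^2,\quad\text{where } a=\mathbb E[sy_1],\ \ b=\mathbb E[gy_2].
\end{gathered}\tag{2}
$$

Taking maxima over admissible pairs, we define

$$
V=V(\xi,p,\beta):=\max\{\mathbb E[\xi y_2]\mid \iota y_2=0\},\qquad V(\lambda):=\max\mathbb E[(\xi-\lambda\iota)y_2].\tag{3}
$$

By quantile transformations we may write $\iota=\mathbf 1\{w<w_0\}$ and $\xi=c(w)$ for one standard Gaussian $w$, with $w_0=-\infty$ if $p=0$. Accordingly, $A_{ij}=\mathbf 1\{W_{ij}<w_0\}$ and $C_{ij}=c(W_{ij})$ for $i\ne j$. We allow $y_2$ to be any function of $(w,g)$. This does not change (3), since conditional expectation given $(\xi,\iota,g)$ preserves (2). In this form, (1) and (3) make sense for every $c$ with $\mathbb Ec(w)^4<\infty$, and our proofs cover every such $c$.

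**Lemma 1**

(i) *The admissible pairs form a bounded, weakly compact subset of $L^2\times L^2$. The maxima in (3) are attained, $V$ is Lipschitz in $c\in L^2$, and $V(\lambda)\downarrow V$ as $\lambda\to\infty$.*

(ii) *For every $\varepsilon>0$ there are a Lipschitz function $\psi\ge0$ vanishing on $(-\infty,w_0)$ and an admissible pair such that $y_2\le\psi(w)$, $\mathbb Ey_1<1$, $\mathbb Ey_2<\beta$ and $\mathbb E[\xi y_2]\ge V-\varepsilon$.*

*Proof* (i) We have $|a|\le2$ and $\|y_2-\mathbb Ey_2-bg\|_2^2=\operatorname{Var}y_2-b^2\le4$. Since $y_2\ge0$, this gives $\|(\beta+bg)_-\|_2\le2$. Hence $b$ and both variances are bounded. Variance is weakly lower semicontinuous, and $a,b$ are weakly continuous, so the set is weakly compact. Attainment and Lipschitz continuity follow. Maximizers for $V(\lambda)$ satisfy $\mathbb E[\iota y_2]=O(1/\lambda)$, so their weak limit points are feasible for $V$.

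(ii) Take an optimal pair, and reflect $s$ if necessary so that $a\ge0$. For $0<t<1$ put $y_1'=ty_1+(1-t)(2+s)/4$. Then $\mathbb Ey_1'<1$, $a'>ta$ and $\operatorname{Var}y_1'-a'^2\le t^2b^2$. Choose $t'\in(t,1)$ with $t'a<a'$, and put

$$\psi(w)=M\min\{1,M(w-w_0)_+\},\qquad y_2'=\min\{t'y_2,\psi(w)\}.$$

As $M\to\infty$, $y_2'\to t'y_2$ in $L^2$. For large $M$ we therefore have $b'^2\ge t^2b^2$ and $\operatorname{Var}y_2'-b'^2\le a'^2$, so the new pair is admissible. It remains to take $t$ close to $1$. □

## 3 Main results

**Theorem 1** *Assume Conditions (a), (b) and (c). Then $\omega_N\to V(\xi,p,\beta)$ in probability. For each fixed $\lambda\ge0$, $\omega_N(\lambda)\to V(\lambda)$ in probability, and $V(\lambda)\downarrow V$ as $\lambda\to\infty$.*

We prepare the two parts of the proof in Sects. 3.1 and 3.2, and combine them in Sect. 3.3.

### 3.1 Lipschitz residuals

Define

$$
\mathcal T=\{X\in\mathbb S^N_+\mid \operatorname{tr}X\le1,\ \|X\|_1\le\sqrt N\},\qquad \|D\|_*=N^{-1/2}\sup_{X\in\mathcal T}|D\bullet X|.
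$$

Every $S\in\mathbb S_+^N$ then satisfies

$$
|\langle D,S\rangle|\le\max\{\langle\hat I,S\rangle,\ N^{-2}\|S\|_1\}\,\|D\|_*.\tag{4}
$$

The trace constraint alone gives the next estimate with exponent $2$, by (T2). We need a larger exponent to make Dudley's integral converge.

**Lemma 2** *For all $R>0$, $\ \log\mathcal N(\mathcal T,R/\sqrt N)\le KN^2R^{-11/5}$.*

*Proof* Let $1\le k\le N$ and $\delta=k/N$. We cover $\mathcal T$ by $\exp(KN^2\delta^{11/10})$ balls of radius $K_0k^{-1/2}$, for an absolute $K_0\ge1$. This proves the lemma for $K_0\le R\le K_0\sqrt N$. Smaller $R$ are covered by (T2), and one ball suffices for larger $R$.

Put $\theta=\delta^{1/8}$ and $m=\lceil\delta^{3/4}N\rceil$. For $X\in\mathcal T$, the set $H=\{i\mid X_{ii}>1/(\theta N)\}$ has at most $\theta N$ elements. Let $X'=UU^T$ be $X$ with the rows and columns in $H$ set to zero, and let $u_i^T$ be the rows of $U$.

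Draw $z_1,\dots,z_m$ independently, each equal to $u_i/\sqrt{mX'_{ii}}$ with probability $X'_{ii}$ and to $0$ with the remaining probability. Set

$$\Delta=U^TU-\sum_lz_lz_l^T,\qquad B=U[z_1,\dots,z_m].$$

Then $\mathbb E\|\Delta\|_F^2\le1/m$, and

$$
\mathbb E\|B\|_1=\sqrt m\sum_i\sqrt{X'_{ii}}\sum_j|X'_{ij}|\le\sqrt{m/\theta}.
$$

Fix an outcome with $\|\Delta\|_F^2\le3/m$ and $\|B\|_1\le3\sqrt{m/\theta}$. Round the entries of $B$ toward zero to multiples of $\sqrt\theta\,m^{-3/2}$. The result $\hat B$ satisfies $\|B-\hat B\|_F^2\le3/m$.

The matrix $\hat B$ is specified by $Nm$ integers whose absolute values sum to at most $n_0=\lceil3m^2/\theta\rceil$. There are at most $(2e(1+Nm/n_0))^{n_0}$ such choices, and at most $(e/\theta)^{\theta N}$ choices of $H$. The logarithm of the number of pairs $(H,\hat B)$ is therefore at most

$$
KN^2\delta^{11/8}\log(2/\delta)+\theta N\log(e/\theta)\le K'N^2\delta^{11/10}.\tag{5}
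$$

Let $P$ be the orthogonal projector onto the span of the columns of $\hat B$ and the coordinate vectors indexed by $H$. Its rank is at most $3\theta N$. Put $Q=I-P$ and $y=\|QXQ\|_F=\|QX'Q\|_F=\|U^TQU\|_F$. Since $X'^2-BB^T=U\Delta U^T$ and $Q\hat B=0$,

$$
y^2\le\|QX'\|_F^2=\|QB\|_F^2+\Delta\bullet U^TQU\le3/m+y\sqrt{3/m}.
$$

Hence $y^2\le12/m\le12/k$.

Write $Q=Q_1+Q_2$, where $Q_1$ is the spectral projector of $QXQ$ for eigenvalues above $1/k$. Then $\operatorname{tr}Q_1XQ_1\le ky^2\le12\delta^{1/4}$ and $\|Q_2XQ_2\|_{\rm op}\le1/k$. Factoring $X=X^{1/2}X^{1/2}$ and using $\|PX^{1/2}\|_F\le1$, we obtain

$$
\|PXQ_1\|_{\rm nuc}\le4\delta^{1/8},\qquad\|PXQ_2\|_F\le k^{-1/2}.
$$

Thus $X$ is within $6k^{-1/2}$ of the set

$$
T_P=\{Z+Z'\mid Z=PZP,\ \|Z\|_{\rm nuc}\le1,\ \|Z'\|_{\rm nuc}\le8\delta^{1/8}\}.
$$

Its Gaussian width is at most $K\sqrt{\theta N}$, so (T2) gives $\log\mathcal N(T_P,k^{-1/2})\le K'N^2\delta^{9/8}$. Together with (5), this gives the required cover. □

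A matrix map is *equivariant* if it commutes with simultaneous permutations of rows and columns.

**Lemma 3** *Let $D=D(W)\in\mathbb S^N$ be equivariant and $L$-Lipschitz, with $\mathbb E\|D\|^2\le\varepsilon^2$. Then, for every $R\ge1$,*

$$
(\mathbb E\|D\|_*^2)^{1/2}\le K(R\varepsilon+LR^{-1/10}).
$$

*In particular, for fixed $L$ the left side tends to zero with $\varepsilon$, uniformly in $N$.*

*Proof* By equivariance, $\mathbb ED=d_1I+d_2(J-I)$, where $Nd_1^2+N(N-1)d_2^2\le N^2\varepsilon^2$. Hence $\|\mathbb ED\|_*\le3\varepsilon$, and we may assume that $D$ is centered.

Choose a maximal $R/\sqrt N$-separated subset of $\mathcal T$ that contains $0$. Restricting the supremum in $\|D\|_*$ to this subset changes it by at most $R\|D\|$. By (T1), (T2) and Lemma 2, the restricted quantity has $L^2$ norm at most $KL\int_{R/4}^\infty r^{-11/10}dr$. □

### 3.2 Spectral and entrywise functions

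Fix a free ultrafilter on the positive integers. Consider sequences $X=(X_N)$ of $N\times N$ matrix functions of $W$ with $\sup_N\mathbb E\|X_N\|^2<\infty$, and put

$$(X,Y)=\lim_N\mathbb E\langle X_N,Y_N\rangle$$

along the ultrafilter. Modulo null sequences, they form a Hilbert space $\mathcal H$. We complexify it when using resolvents. The ultrafilter only avoids repeated passage to subsequences: a bound on the limit that holds for every ultrafilter is an ordinary asymptotic bound.

For symmetric $G$ and a Lipschitz function $f$ of one or two variables, define

$$
f\{G\}=\sqrt N\,f(G/\sqrt N),\qquad f[W,G]=\big(f(W_{ij},G_{ij})\big)_{i,j}.
$$

The first acts on eigenvalues and the second on entries. Both are Lipschitz in $G\in\mathcal H$, the first by (T5). If $f\ge0$, they take values in $\mathbb S_+^N$ and $\mathbb N$, respectively.

**Lemma 4** *There are infinite-dimensional closed subspaces $\mathcal H_1,\mathcal H_2$ of symmetric elements of $\mathcal H$ such that $\hat I,J,\mathcal H_1,\mathcal H_2$ are mutually orthogonal and the following hold for Lipschitz $f$.*

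(i) *For every unit vector $G\in\mathcal H_1$, we have $\|f\{G\}\|_{\mathcal H}=\|f(s)\|_2$ and*
$$f\{G\}-\mathbb E[f(s)]\,\hat I-\mathbb E[sf(s)]\,G\in\mathcal H_2 .$$

(ii) *For every unit vector $G\in\mathcal H_2$, we have $\|f[W,G]\|_{\mathcal H}=\|f(w,g)\|_2$ and*
$$f[W,G]-\mathbb E[f(w,g)]\,J-\mathbb E[gf(w,g)]\,G\in\mathcal H_1 .$$

(iii) *For $X\in\mathcal H_1\oplus\mathcal H_2$, $\ \lim_N\mathbb E\big(\langle\hat I,X_N\rangle^2+\langle J,X_N\rangle^2\big)=0$.*

*Proof* A *diagram* $\gamma$ is a loopless multigraph with two distinct ordered terminals and $v(\gamma)$ other vertices, which we call internal. Let $h_m$ be the monic Hermite polynomial of degree $m$. Put $M_\gamma(i,i)=0$ and, for $i\ne j$,

$$
M_\gamma(i,j)=N^{-v(\gamma)/2}\sum_\phi\prod_e h_{m_e}(W_{\phi(e)}).
$$

Here $\phi$ ranges over injections of the vertices into $\{1,\dots,N\}$ that send the terminals to $i,j$, and $m_e$ is the number of edges joining the pair $e$.

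Orthogonality of the Hermite polynomials gives two facts. If $\gamma$ has $\nu$ isolated internal vertices, then

$$\|M_\gamma(i,j)\|_2=O(N^{\nu/2}).\tag{6}$$

If $\gamma$ and $\alpha$ have none, then $(M_\gamma,M_\alpha)=[\gamma,\alpha]$, the number of isomorphisms preserving the ordered terminals. Isomorphisms are counted as bijections of both vertices and edges. We also use the product rule

$$h_mh_l=\sum_r r!\binom mr\binom lr h_{m+l-2r}.$$

It expands a product over all ways of cancelling edges of one factor against parallel edges of the other.

A *shape* is a diagram in which every vertex lies on a simple path between the terminals. A *block* is a shape with no cut vertex. Every shape is uniquely a chain $\gamma_1\cdots\gamma_k$ of blocks joined end to end, and we call it a *series shape* if $k\ge2$. Let $\gamma^T$ denote $\gamma$ with its terminals exchanged.

Let $\mathcal H_1$ be the closed span of the $M_\gamma+M_{\gamma^T}$ over blocks, and $\mathcal H_2$ their closed span over series shapes. These spaces are orthogonal and infinite-dimensional. For any shape, $\langle\hat I,M_\gamma\rangle=0$, and Hermite orthogonality gives $\|\langle J,M_\gamma\rangle\|_2=O(1/N)$. This proves (iii) and the remaining orthogonality. By continuity, it suffices to prove (i) and (ii) for finite symmetric combinations $G=\sum_\alpha c_\alpha M_\alpha$.

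For (i), let $\gamma=\gamma_1\cdots\gamma_k$ be a shape and $\alpha$ a block. With $M_\emptyset=\hat I$, we claim that

$$
N^{-1/2}M_\gamma M_\alpha=M_{\gamma\alpha}+[\gamma_k^T,\alpha]\,M_{\gamma_1\cdots\gamma_{k-1}}\quad\text{in }\mathcal H.\tag{7}
$$

Expand the $(i,j)$ entry, $i\ne j$, according to the overlap of the two injections and the cancelled edges. Suppose that the two images share the middle vertex and $r$ other vertices. The corresponding term is $N^{-r/2}M_\delta(i,j)$ for some diagram $\delta$. Let $Z$ be the set of isolated internal vertices of $\delta$. The vertices of $Z$, and all their neighbors before cancellation, are shared. By (6), the term is negligible unless at most one shared vertex lies outside $Z$.

If $Z$ is empty, this forces $r=0$ and gives $M_{\gamma\alpha}$. Suppose that $Z$ is nonempty. It has at most one outside neighbor in $\alpha$, and $\alpha$ has no cut vertex. Hence $Z$ consists of all vertices of $\alpha$ except $j$, and all edges of $\alpha$ cancel. In $\gamma$, the vertex $j$ then separates $Z$ from $i$, and $Z\cup\{j\}$ induces a copy of $\alpha^T$. This copy must be the last block, and $k\ge2$. These terms sum to the second term of (7), up to a factor $1+O(1/N)$.

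On the diagonal, let $r$ count the shared vertices other than $i$ and the middle vertex. Each term again has size $O(N^{(|Z|-r)/2})$. There are only $N$ diagonal entries, so a term survives in $\mathcal H$ only if $|Z|=r+1$. A shape stays connected when one terminal is deleted, so in that case all vertices are shared and all edges cancel. This contributes $[\gamma^T,\alpha]\hat I$, which vanishes unless $k=1$. Thus (7) holds.

Put $X_0=\hat I$ and $X_k=\sum c_{\alpha_1}\cdots c_{\alpha_k}M_{\alpha_1\cdots\alpha_k}$. Isomorphisms preserve chains of blocks, so the $X_k$ are orthonormal. Also $X_1=G$, and $X_k\in\mathcal H_2$ for $k\ge2$. By (7),

$$N^{-1/2}X_kG=X_{k+1}+X_{k-1}\qquad(k\ge1).$$

This is the recurrence of the orthonormal polynomials $U_k$ of the semicircle law. Assertion (i) will follow from

$$
f\{G\}=\sum_{k\ge0}\mathbb E[f(s)U_k(s)]\,X_k.\tag{8}
$$

First let $f(x)=(x-z)^{-1}$ with $z\notin\mathbb R$. Let $f_l$ be the $l$th partial sum of its expansion in the $U_k$, and $F_l$ the corresponding partial sum in (8). The recurrence gives

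$$\|F_l(G/\sqrt N-zI)-\hat I\|_{\mathcal H}=\|f_l(s)(s-z)-1\|_2\to0\quad(l\to\infty).$$

Multiplying on the right by the resolvent, whose operator norm is at most $1/|\operatorname{Im}z|$, proves (8) for this $f$. Such functions span a uniformly dense subspace of $C_0(\mathbb R)$, so (8) holds on $C_0(\mathbb R)$.

Now let $\varphi$ be a compactly supported Lipschitz function equal to $1$ on $[-2,2]$. Applying (8) to $x\varphi$ shows that $(x(1-\varphi))\{G\}=0$. For Lipschitz $f$, the function $|f(1-\varphi)|$ is bounded by a multiple of $|x(1-\varphi)|$. Hence $f\{G\}=(f\varphi)\{G\}$, and (8) follows.

For (ii), let $\gamma=\gamma_1\parallel\cdots\parallel\gamma_k$ be obtained from series shapes by identifying their respective terminals, and let $\alpha$ be a series shape. In $M_\gamma(i,j)M_\alpha(i,j)$, an overlap of $r$ internal vertices has the factor $N^{-r/2}$. By (6), it is negligible unless all $r$ vertices become isolated. The internal vertices of a series shape induce a connected graph. So either $r=0$, or $\alpha$ cancels one whole $\gamma_l$. For $i\neq j$, up to an error tending to zero in $L^2$,

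$$
M_\gamma(i,j)M_\alpha(i,j)=M_{\gamma\parallel\alpha}(i,j)+\sum_l[\gamma_l,\alpha]\,M_{\gamma\setminus\gamma_l}(i,j),
$$

where an empty parallel composition has value $1$. The errors are Gaussian polynomials of bounded degree, so they tend to zero in every $L^q$ with $q<\infty$. The recurrence $xh_k=h_{k+1}+kh_{k-1}$ now gives

$$
h_k(G_{ij})=\sum c_{\alpha_1}\cdots c_{\alpha_k}M_{\alpha_1\parallel\cdots\parallel\alpha_k}(i,j)+o(1).
$$

Series shapes have no edge between the terminals, so multiplication by $h_l(W_{ij})$ simply adds $l$ such edges. Unless $(l,k)$ is $(0,0)$ or $(0,1)$, the resulting shapes are blocks, and the matrix with entries $h_l(W_{ij})h_k(G_{ij})$ belongs to $\mathcal H_1$.

In particular, the moments of $(W_{ij},G_{ij})$ converge to those of $(w,g)$. This proves the norm identity in (ii) for all continuous functions of polynomial growth. Apply it to the difference between $f$ and a partial sum of its Hermite expansion to obtain the rest of (ii). □

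By the norm identities, $f\{G\}$ and $f[W,G]$ extend to square integrable $f$, and (i) and (ii) remain valid. If an element of $\mathcal H$ is a limit of elements with representatives in given closed convex sets, it also has such a representative, obtained by projection. In particular, $f\{G\}$ has a positive semidefinite representative when $f\ge0$. Likewise, $f[W,G]$ has a representative with entries in $[0,\psi(W_{ij})]$ when $0\le f\le\psi(w)$ and $\psi$ is Lipschitz.

### 3.3 Proof of Theorem 1

In Steps 1–3, $c$ is Lipschitz. By (T1), $\omega_N$ and $\|C\|$ then have moments of every order bounded uniformly in $N$.

*Step 1: the upper bound for $p=0$.* Let

$$\mathcal K=\{Y\in\mathbb S_+^N\cap\mathbb N\mid\langle\hat I,Y\rangle\le1,\ \langle J,Y\rangle\le\beta\},$$

so that $\omega_N=\max_{Y\in\mathcal K}\langle C,Y\rangle$. For $\tau>0$ put $Y^\tau=\Pi_{\mathcal K}(C/\tau)$. The inequality $\langle C-\tau Y^\tau,Y-Y^\tau\rangle\le0$ holds for all $Y\in\mathcal K$. Using it with $Y=0$, and then with a maximizer and (4), gives

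$$
\|\tau Y^\tau\|^2\le\tau\omega_N,\qquad 0\le\omega_N-\langle C,Y^\tau\rangle\le\max\{1,\beta\}\,\|\tau Y^\tau\|_* .
$$

The matrix $\tau Y^\tau$ is equivariant and $1$-Lipschitz in $C$. Lemma 3 therefore yields

$$
\lim_{\tau\downarrow0}\ \sup_N\ \mathbb E\big|\omega_N-\langle C,Y^\tau\rangle\big|=0.\tag{9}
$$

Fix $\tau$, so that $Y^\tau\in\mathcal H$. Write its orthogonal projections onto $\mathcal H_1$ and $\mathcal H_2$ as $aG_1$ and $bG_2$, with unit vectors $G_1,G_2$. By Lemma 4 and the Riesz representation theorem, there are $y_1,y_2$ such that, for all $f$,

$$
(Y^\tau,f\{G_1\})=\mathbb E[f(s)y_1],\qquad (Y^\tau,f[W,G_2])=\mathbb E[f(w,g)y_2].
$$

Since $Y^\tau$ lies in both cones, $y_1\ge0$ and $y_2\ge0$. Constant and linear test functions give $\mathbb Ey_1\le1$, $\mathbb Ey_2\le\beta$, $\mathbb E[sy_1]=a$ and $\mathbb E[gy_2]=b$. Test functions of mean zero produce elements of $\mathcal H_1\oplus\mathcal H_2$, so both variances are at most $a^2+b^2$.

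The pair is thus admissible, and $(Y^\tau,C)=\mathbb E[\xi y_2]\le V$. By (9), $\limsup\mathbb E\omega_N\le V$. Since $\omega_N$ is $O(N^{-1/2})$-Lipschitz in $W$, (T1) gives $\omega_N\le V+o_P(1)$.

*Step 2: an approximately feasible matrix.* Now let $0\le p<1$, and take $\psi,y_1,y_2$ from Lemma 1(ii). Starting from any unit vector $G_1^1\in\mathcal H_1$, we construct unit vectors $G_2^t\in\mathcal H_2$ and $G_1^{t+1}\in\mathcal H_1$ such that

$$
\begin{aligned}
y_1\{G_1^t\}&=(\mathbb Ey_1)\hat I+aG_1^t+bG_2^t-F_2^t,\\
y_2[W,G_2^t]&=(\mathbb Ey_2)J+aG_1^{t+1}+bG_2^t-F_1^t .
\end{aligned}\tag{10}
$$

The $\mathcal H_2$ component of $y_1\{G_1^t\}$ has squared norm $\operatorname{Var}y_1-a^2\le b^2$. Add to it a vector $F_2^t\in\mathcal H_2$, orthogonal to it and to all earlier $F$'s, so that the sum has norm $|b|$. Call the sum $bG_2^t$; if $b=0$, any unit vector $G_2^t$ will do. The second line is obtained in the same way from $\operatorname{Var}y_2-b^2\le a^2$.

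Define the averages

$$
\bar Y_1=(\mathbb Ey_2)J+\frac1T\sum_{t=1}^Ty_1\{G_1^t\},\qquad
\bar Y_2=(\mathbb Ey_1)\hat I+\frac1T\sum_{t=1}^Ty_2[W,G_2^t].
$$

In their difference, the terms $G_1^t$ telescope and the $F$'s are mutually orthogonal. Consequently,

$$
\|\bar Y_1-\bar Y_2\|_{\mathcal H}=O(T^{-1/2}),\qquad\|\bar Y_2\|_{\mathcal H}\le1+\|y_2\|_2,\qquad(C,\bar Y_2)\ge V-\varepsilon.\tag{11}
$$

Consider the closed convex sets

$$
\begin{aligned}
\mathcal K_1&=\{Y\in\mathbb S_+^N\mid\langle\hat I,Y\rangle\le1,\ \langle J,Y\rangle\le\beta\},\\
\mathcal K_2&=\{Y\in\mathbb N\mid Y_{ij}\le\psi(W_{ij})\ \ (i\ne j)\}.
\end{aligned}
$$

We may represent $\bar Y_2$ by matrices in $\mathcal K_2$ and $\bar Y_1$ by positive semidefinite matrices. By Lemma 4(iii) and the strict inequalities in Lemma 1(ii), $\bar Y_1\in\mathcal K_1$ with probability tending to one along the ultrafilter.

*Step 3: the lower bound.* For $0<\tau\le1\le\rho$, let $Y$ maximize

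$$
\Psi(Y)=\langle C,Y\rangle-\frac\tau2\|Y\|^2-\frac\rho2\|Y-\Pi_{\mathcal K_1}Y\|^2
$$

over $\mathcal K_2$, and put $D=Y-\Pi_{\mathcal K_1}Y$. Since $\Psi(Y)\ge\Psi(0)=0$, we have $\|D\|^2\le\|C\|^2/(\tau\rho)$. Compare $Y$ with $\bar Y_2$ on the event $\bar Y_1\in\mathcal K_1$, and with $0$ otherwise. Letting $T\to\infty$ in (11) gives

$$
\lim_N\mathbb E\langle C,Y\rangle\ge V-\varepsilon-\frac\tau2(1+\|y_2\|_2)^2.\tag{12}
$$

We next show that $D$ is Lipschitz in $W$, uniformly in $\rho$. Let $\Delta$ denote differences between two values of $W$, and put $d=\max\{\|\Delta C\|,\|\Delta\psi\|\}$, with $\psi$ applied entrywise. The matrix $\Lambda=C-\tau Y-\rho D$ is an outer normal to the box $\mathcal K_2$ at $Y$. Checking each coordinate gives $\langle\Delta\Lambda,\Delta Y\rangle\ge-d\|\Delta\Lambda\|$. Firm nonexpansiveness of the projection gives $\langle\Delta D,\Delta Y\rangle\ge\|\Delta D\|^2$. Hence

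$$
\tau\|\Delta Y\|^2+\rho\|\Delta D\|^2\le2d\|\Delta Y\|+d^2+\rho d\|\Delta D\|,
$$

and so $\|\Delta D\|^2\le5d^2/\tau$. By uniqueness of the maximizer, $D$ is equivariant. For fixed $\tau$, Lemma 3 now gives

$$
\lim_{\rho\to\infty}\sup_N\mathbb E\big(\|D\|^2+\|D\|_*^2\big)=0.\tag{13}
$$

It remains to compare $\langle C,Y\rangle$ with $\omega_N$. A small multiple of $I$ is feasible for (1), and the constraints other than semidefiniteness are polyhedral. The dual optimum is therefore attained. Thus there are $t,u\ge0$, $S\in\mathbb S_+^N$ and $R\in\mathbb S^N$ such that

$$
t\hat I+uJ-C=S+R,\qquad t+\beta u=\omega_N,\qquad R_{ij}\ge0\ \ (\{i,j\}\notin\mathcal E).
$$

We need bounds on the trace and the $\ell_1$ norm of $S$. The diagonal gives $\langle\hat I,S\rangle\le t+u$. Let $B=J-I-A$ and $\tilde B=B-\mathbb EB$. Since $B\succeq-(1+\|\tilde B\|_{\rm op})I$,

$$
\langle B,R\rangle\le u+\|C\|+N^{-1/2}(1+\|\tilde B\|_{\rm op})(t+u).
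$$

Writing $|S|$ for the entrywise absolute value, we also have $\langle B,|S|\rangle\le u+\|C\|+\langle B,R\rangle$. This controls the entries outside $\mathcal E$. For the remaining entries, put

$$\Xi=\sup\big\{\,\big|\tilde B\bullet|X|\big|\ :\ X\in\mathbb S_+^N,\ \operatorname{tr}X\le1\big\}.$$

By (T3), the moments of $\Xi$ are bounded by constant multiples of those of the operator norm of a random symmetric sign matrix. So $\Xi/\sqrt N$ has bounded moments, as does $\|\tilde B\|_{\rm op}/\sqrt N$. Finally,

$$
(1-p)\langle J-I,|S|\rangle\le\langle B,|S|\rangle+N^{-1/2}\,\Xi\,(t+u).
$$

It follows that $\Theta=t+u+N^{-2}\|S\|_1$ is bounded in $L^2$, uniformly in $N$. It does not depend on $\tau$ or $\rho$.

The matrix $Y$ is nonnegative and vanishes on $\mathcal E$, so $\langle R,Y\rangle\ge0$. Using $Y-D\in\mathcal K_1$ and (4), we obtain

$$
\langle C,Y\rangle\le\omega_N+\Theta\,(\|D\|+\|D\|_*).
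$$

Take expectations and use (12) and (13). Letting $\rho\to\infty$, $\tau\downarrow0$ and $\varepsilon\downarrow0$, in this order, proves $\liminf\mathbb E\omega_N\ge V$.

*Step 4: general data.* If $c(w)$ and $c'(w)$ have finite fourth moments, then (T4) and the two inequality constraints in (1) give

$$
|\omega_N(c)-\omega_N(c')|\le(2+\beta)\|c(w)-c'(w)\|_2+o_P(1).\tag{14}
$$

Here the argument indicates the cost function. Lipschitz functions are dense in $L^2$. Steps 1 and 3, together with (14) and Lemma 1(i), therefore prove $\omega_N\to V$ when $p=0$.

Applying this to the cost $\xi-\lambda\iota$ gives $\omega_N(\lambda)\to V(\lambda)$. Since $\omega_N\le\omega_N(\lambda)$ and $V(\lambda)\downarrow V$, we get $\omega_N\le V+o_P(1)$ for every $p<1$. For Lipschitz $c$, Step 3 and the moment bounds turn this into convergence in probability. A final use of (14) covers general $c$. □

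## 4 Evaluation of the limit

For $x\in\{s,g\}$ and any $u$ with $\mathbb E(x+u)_+>0$, define

$$
m_x(u)=\mathbb E(x+u)_+,\qquad\chi_x(u)=\mathbb E[x(x+u)_+],\qquad r_x(u)=1-\frac u{m_x(u)}.
$$

If $\Phi$ is the Gaussian distribution function, then $\chi_g=\Phi$ and $m_g(v)=\Phi'(v)+v\Phi(v)$. The functions for $s$ are elementary integrals, and $\chi_s$ increases strictly from $0$ to $1$ on $(-2,2)$.

**Lemma 5** *In both formulas below, $u$ ranges over $(-2,2)$ and $v$ over $\mathbb R$.*

(i) *If $\xi$ is standard Gaussian and $p=0$, then*

$$
V^2=\min\{\chi_s(u)r_s(u)+\beta^2\chi_g(v)r_g(v)\mid\chi_s(u)+\chi_g(v)=1\}.\tag{15}
$$

(ii) *For $0<p<1$, define $\kappa_p>0$ by*

$$
\kappa_p^2=\min\left\{\frac{\chi_s(u)r_s(u)}{\chi_g(v)(p-r_g(v))}\ \middle|\ \chi_s(u)+(1-p)\chi_g(v)=1,\ \ r_g(v)<p\right\}.\tag{16}
$$

*If $\xi\equiv1$ and $\beta\ge\kappa_p$, then $V=\kappa_p$.*

*Proof* Put $z=(x+u)_+$ and $m_-=\mathbb E(x+u)_-$. Then $\chi_x=\operatorname{Var}z+m_xm_-$ and $r_x=m_-/m_x$. For any $y\ge0$,

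$$\mathbb E[xy]\le\sqrt{\operatorname{Var}z\,\operatorname{Var}y}+m_-\mathbb Ey.$$

The Cauchy–Schwarz inequality and the symmetry of $x$ give

$$
(\mathbb E[xy])^2\le\chi_x(u)\big(\operatorname{Var}y+r_x(u)(\mathbb Ey)^2\big),\tag{17}
$$

with equality when $y$ is a multiple of $z$.

(i) Take an optimal pair and put $q=a^2+b^2$. Apply (17) to $s$ and to the standard Gaussian variable proportional to $V\xi+bg$. This gives

$$a^2\le\chi_s(q+r_s),\qquad V^2+b^2\le\chi_g(q+\beta^2r_g).$$

Adding these proves the inequality $\le$ in (15).

For the converse, take $y_1=(s+u)_+/m_s(u)$ and $y_2=\beta(x+v)_+/m_g(v)$, where $x$ is a standard Gaussian variable to be chosen. Move along the constraint curve in (15). As $u\downarrow-2$, $\operatorname{Var}y_1\to\infty$ and $\operatorname{Var}y_2\to0$. As $u\uparrow2$, $\operatorname{Var}y_1\to1/4$ and $\operatorname{Var}y_2\to\infty$. So the variances have a common value $q$ at some point.

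Let $V_0^2$ be the objective of (15) at that point, and put $b=\sqrt{q-a^2}$. Equality in (17) gives $(\mathbb E[xy_2])^2=V_0^2+b^2$. With $x=(V_0\xi+bg)/\sqrt{V_0^2+b^2}$, the pair is admissible and has value $V_0$.

(ii) Let $\ell=\mathbb Ey_2$ for an admissible pair with $\iota y_2=0$. Applying (17) conditionally on $\iota=0$ gives

$$
b^2\le(1-p)\chi_g\operatorname{Var}y_2-\chi_g(p-r_g)\ell^2.
$$

Adding $a^2\le\chi_s(\operatorname{Var}y_1+r_s)$ and using (2), we find that $\ell^2$ is at most every ratio in (16).

For the converse, parametrize the constraint curve by $v$, and let $\ell(v)^2$ be the ratio. Put

$$y_1=\frac{(s+u)_+}{m_s(u)},\qquad y_2=\frac{(1-\iota)\,\ell(v)\,(g+v)_+}{(1-p)\,m_g(v)}.$$

As $r_g(v)\uparrow p$, $\operatorname{Var}y_2\to\infty$ while $\operatorname{Var}y_1$ stays bounded. As $v\to\infty$, we have $\chi_s\to p$ and $\operatorname{Var}y_2\to pr_s/(1-p)$. In this limit $y_1$ is not affine, so $\operatorname{Var}y_1>a^2=p(\operatorname{Var}y_1+r_s)$, that is, $\operatorname{Var}y_1>pr_s/(1-p)$.

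The variances therefore agree for some $v$. Both inequalities above are equalities there, so the common variance is $a^2+b^2$. Repeating the first argument for this pair shows that $\ell(v)$ attains the minimum in (16). Hence the pair is admissible when $\beta\ge\kappa_p$, and its value is $\kappa_p$. □

The optimal $y_1$ and $y_2$ are scaled positive parts. Applied to matrices, they are shifted and scaled projections onto $\mathbb S_+^N$ and onto $\mathbb N$ (or its face determined by $\mathcal E$). These are the operations on which the method of [17] is built.

## 5 Applications

### 5.1 Maximum stable set problems

The DNN bound for the stability number of a graph $G$ with edge set $\mathcal E$ is

$$
\vartheta'(G)=\max\{J\bullet X\mid X\in\mathbb S^N_+\cap\mathbb N,\ I\bullet X=1,\ X_{ij}=0\ (\{i,j\}\in\mathcal E)\}.
$$

**Theorem 2** *For fixed $0<p<1$, $\vartheta'(G(N,p))/\sqrt N$ converges in probability to the constant $\kappa_p$ in (16).*

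*Proof* Take $\xi\equiv1$ and $\beta>\kappa_p$. Scaling feasible matrices shows that

$$\omega_N=\min\{\beta,\vartheta'/\sqrt N\}+O(N^{-1/2}).$$

Apply Theorem 1 and Lemma 5(ii). □

For $p=1/2$, numerical evaluation of (16) gives $u\approx0.06$, $v\approx1.6$ and $\kappa_{1/2}\approx0.993$.

### 5.2 Quadratic assignment problems

Let $N=n^2$, and index rows and columns by pairs $(i,j)$. The QAP with cost matrix $C$ is

$$
\zeta_n=\min_\pi\sum_{i\ne k}C_{(i,\pi(i)),(k,\pi(k))},
$$

where $\pi$ ranges over permutations. Let $X=\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}$ be a DNN matrix with Gram vectors $v_0$ and $v_{ij}$. Call two distinct pairs *conflicting* if they agree in one coordinate. As in [17], the assignment and complementarity constraints are combined into

$$
h(X)=\sum_i\Big|\sum_jv_{ij}-v_0\Big|^2+\sum_j\Big|\sum_iv_{ij}-v_0\Big|^2+\sum_{\text{conflicting}}Y_{(i,j),(k,l)}\ge0.
$$

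The DNN bound $\eta_n$ is the minimum of $C\bullet Y$ subject to $h(X)=0$. The Lagrangian–DNN bound $\eta_n(\lambda)$ is the infimum of $C\bullet Y+\lambda h(X)$.

**Theorem 3** *Let $C$ satisfy Condition (a) for a fixed law with mean $\mu$, and let $V=V(\mu-\xi,0,1)$. If $\lambda_n/n\to\infty$, then in probability*

$$
\frac{\zeta_n}{n^2}\to\mu,\qquad\frac{\eta_n}{n^2}\to\mu-V,\qquad\frac{\eta_n(\lambda_n)}{n^2}\to\mu-V.
$$

*If $\xi$ is Gaussian with variance $\sigma^2$, then $V=\kappa\sigma$, where $\kappa^2$ is the minimum in (15) with $\beta=1$.*

*Proof* Put $\tilde C=\mu(J-I)-C$, and let $\omega_N$ refer to $\tilde C$, $p=0$ and $\beta=1$. By Theorem 1, $\omega_N\to V$.

We first bound the relaxations from below. With $h=h(X)$, nonnegativity and the triangle inequality give

$$
\operatorname{tr}Y\le(\sqrt n+\sqrt h)^2,\qquad\big|\sqrt{J\bullet Y}-n\big|\le\sqrt{nh}.\tag{18}
$$

Thus $Y/(\sqrt n+\sqrt h)^2$ is feasible for (1), and

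$$
\tilde C\bullet Y\le n(\sqrt n+\sqrt h)^2\,\omega_N.\tag{19}
$$

By (18) and (T4), $|C\bullet Y|\le O_P(n)(n+h)$ uniformly in $X$. Hence every $X$ whose Lagrangian objective is at most $\eta_n$ satisfies $h=O_P(n^2/\lambda_n)=o_P(n)$. Now (18) and (19) give

$$\eta_n\ge\eta_n(\lambda_n)\ge(\mu-V-o_P(1))n^2.$$

When $h=0$, we have $\operatorname{tr}Y=n$ and $J\bullet Y=n^2$, so that $C\bullet Y=\mu n(n-1)-\tilde C\bullet Y$. By the approximation used in (14), we may assume for the remaining assertions that $\tilde C$ is a centered Lipschitz entrywise function of $W$. The centered cost of each permutation is then subgaussian with parameter $O(n)$. A union bound over the $n!$ permutations gives $\zeta_n/n^2\to\mu$.

It remains to construct a feasible $Y$ with $\tilde C\bullet Y$ close to $Vn^2$. Fix $\tau>0$, and put $Y^\tau=\Pi_{\mathcal K}(\tilde C/\tau)$ and $Z=Y^\tau-\mathbb EY^\tau$. The matrix $Z$ is centered and Lipschitz in $W$, with a constant independent of $n$. By equivariance, $\mathbb EY^\tau=d_1I+d_2J$ with $d_1\le n$ and $0\le d_2\le1+o(1)$. Let $P_0=I_n-J_n/n$ and $P=P_0\otimes P_0$. Then

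$$
PZP\succeq-nP,\qquad\text{and the off-diagonal entries of } Z\text{ are at least }-1-o(1).\tag{20}
$$

Let $\mathcal Q$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto the matrices with zero diagonal and zero row and column sums. For $n\ge4$,

$$
\mathcal Q(M)=P_0(M-\mathcal G(M))P_0,\qquad
\mathcal G(M)=\operatorname{Diag}\Big(\big((1-\tfrac2n)I_n+\tfrac1{n^2}J_n\big)^{-1}\operatorname{diag}(P_0MP_0)\Big).
$$

The map $\mathcal G$ has norm at most $2$. Put $Z'=(\mathcal Q\otimes\mathcal Q)(Z)$. This matrix is symmetric, satisfies $Z'=PZ'P$, and vanishes on the diagonal and at conflicting pairs. We show that it nearly satisfies (20).

For the spectral bound, write $Z'=P(Z-\Gamma_1-\Gamma_2)P$, where

$$\Gamma_1=(\mathcal G\otimes\mathrm{id})Z,\qquad \Gamma_2=((\mathrm{id}-\mathcal G)\otimes\mathcal G)Z.$$

After a permutation of indices, each $\Gamma_l$ is block diagonal with $n$ centered Lipschitz blocks of order $n$. By (T1), $\|\Gamma_l\|_{\rm op}=O_P(\sqrt n)$. Hence $Z'\succeq-(1+o_P(1))nP$.

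For the entrywise bound, note that $\mathcal Q$ has rank $n^2-3n+1$. By symmetry, $\|\mathcal Q(e_ie_k^T)\|_F^2=1-O(1/n)$ for $i\ne k$. Each entry $(Z-Z')_{(i,j),(k,l)}$ with $i\ne k$ and $j\ne l$ is therefore a linear functional of $Z$ of norm $O(n^{-1/2})$. By (T1), the largest of these entries is $O_P(\sqrt{\log n/n})$ in absolute value. So all entries of $Z'$ are at least $-1-o_P(1)$.

For fixed $0<\varepsilon<1$, let every coordinate of $x$ be $1/n$, and set

$$
Y=\frac J{n^2}+\frac P{n-1}+\frac{1-\varepsilon}{n^2}Z'.
$$

The first two terms form the barycenter of the lifted permutations [23]. Its entries are $1/n$ on the diagonal, $0$ at conflicting pairs and $1/(n(n-1))$ elsewhere. With probability tending to one, $Y$ is nonnegative and $Y-xx^T$ is positive semidefinite with range in that of $P$. Then $X$ is DNN and $h(X)=0$.

The range of $\mathcal Q\otimes\mathcal Q$ has codimension $O(n^3)$, so $\mathbb E\|\tilde C-(\mathcal Q\otimes\mathcal Q)\tilde C\|^2=O(1/n)$. Also $\|Z\|=O_P(1)$, and the deterministic terms make a negligible contribution because $\tilde C$ has independent centered entries. It follows that

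$$
n^{-2}\tilde C\bullet Y=(1-\varepsilon)\langle\tilde C,Y^\tau\rangle+o_P(1).
$$

By (9), letting $\tau$ and $\varepsilon$ tend to zero gives $\eta_n\le(\mu-V+o_P(1))n^2$. The last assertion follows from Lemma 5(i) by scaling. □

The point $u=v=0$ in (15) shows that $\kappa\le1$. Numerical minimization gives $u\approx-0.08$, $v\approx0.08$ and $\kappa\approx0.997$. By (T4), the eigenvalue bound $\mu n(n-1)-n\lambda_{\max}(\tilde C)$ has gap asymptotic to $2\sigma n^2$. For Gaussian costs, the DNN relaxation thus closes about half of that gap.

## 6 Concluding remarks

Under Conditions (a)–(c), the leading term of the DNN bound is determined by two scalar variables, one for each cone, coupled only through the variance inequality in (2). For the random QAP, the proof also shows that the assignment and complementarity constraints affect the leading term only through the trace and the sum of the entries of $Y$.

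Independence of the costs is used throughout. Theorem 3 does not cover the Koopmans–Beckmann instances tested in [17], whose cost matrices are Kronecker products. We have also not treated densities $p$ that vary with $N$, and we have not obtained a rate of convergence.
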